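# Isomorph-Free Enumeration of Rooted Configurations with Polynomial Delay and Quasi-Polynomial Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A configurator builds a product outward from a root object, and meets the same product many times under different namings. When products are trees, a cheap canonicity test removes this redundancy. For general networks of objects, the known general methods either store their previous solutions or pay for a graph isomorphism test on each of them. We show that both costs can be avoided. Consider rooted connected configurations with at most $n$ objects, over a fixed set of types and binary relations. Assume that the constraints are invariant under isomorphism, can be checked in polynomial time, and remain satisfied in rooted connected sub-configurations. We give a deterministic algorithm that lists one solution per isomorphism class, with delay polynomial in $n$ and memory $\exp((\log n)^{O(1)})$. Its analysis rests on a counting result: whatever such constraints are imposed, the configurations on which the algorithm needs a general isomorphism test are rare.

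## 1 Introduction

A configuration problem asks for a product made of typed objects, connected by relations, and subject to constraints such as the number of slots on a board or the power available in a rack. Renaming the objects of a solution gives another solution. A search procedure that ignores this may visit each product exponentially many times.

Grandcolas, Henocque and Prcovic [7] isolated the *structural sub-problem* of a configuration problem. It has a unique root, composition relations, and constraints on types and maximal cardinalities. Its solutions are trees. They showed that canonical trees can be recognized quickly and reached through canonical trees alone, and they set the complete elimination of configuration isomorphisms as the goal. Later work [8] gave polynomial time tests that discard large redundant parts of the search space.

Once objects may be shared or linked in cycles, recognizing equal products is the graph isomorphism problem. McKay's canonical augmentation [10] stores no previous solutions, but it relies on canonical labelling. It gives polynomial delay when labelling is polynomial, for instance at bounded degree [3]. In general, with Babai's algorithm [2], it gives quasi-polynomial delay and memory.

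Ramon and Nijssen [11] obtain polynomial delay for monotone classes of graphs without solving graph isomorphism. They keep tables of the graphs already listed, so their memory grows with the output and is exponential in general.

Goldberg [6] lists all graphs with polynomial delay and memory, by letting the many easy graphs pay for the few hard ones. This uses knowledge of what a typical graph looks like. Such knowledge is also available for several random models [1], but not for the solutions of arbitrary constraints.

We obtain polynomial delay and quasi-polynomial memory together. As in [7], configurations are rooted and connected, and constraints survive the removal of parts. The binary relations need not be compositions, and the constraints need not be cardinalities. We do not reach polynomial memory, and without a root our method may list a graph up to $n$ times.

The method removes a canonical *set* of links at once, so that ties between these links need not be broken. The set is chosen so that it can still be recognized after part of it has been removed. We then prove that a configuration whose set is large is either very symmetric, and so easy to generate, or is greatly outnumbered by other solutions.

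Section 2 defines the problems and states the result. Section 3 describes the canonical removal. Section 4 gives the tools for enumerating its inverse, and Section 5 the algorithm. Section 6 proves the counting result, and Section 7 concludes.

## 2 Configuration problems

Fix a finite set of labels.

**Definition 1 (configuration).** A *configuration* is a connected simple graph with a distinguished root, in which each end of each edge carries a label. Vertices are *objects* and edges are *links*. Isomorphisms preserve the root and the labels.

The labels can record the types of the two objects, and which binary relations hold between them in each direction.

**Definition 2 (closed problem).** A *closed problem* of size $n$ is a nonempty set $\mathcal C$ of configurations with at most $n$ objects, closed under isomorphism and under taking connected subgraphs that contain the root. We write $|\mathcal C|$ for its number of isomorphism classes.

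**Theorem 1.** *There is a deterministic algorithm which, given $n$ and a polynomial time membership test for a closed problem of size $n$, outputs exactly one configuration from each isomorphism class, with delay $n^{O(1)}$ and memory $\exp((\log n)^{O(1)})$.*

We use the following known results. We write $\mathcal X/\Gamma$ for the set of orbits of a group $\Gamma$ on $\mathcal X$, and $\Gamma_x$ for a stabilizer.

- **(F1)** A canonical labelling of a configuration, and generators of its automorphism group, can be computed in time $\exp((\log n)^{O(1)})$ [2].
- **(F2)** For a permutation group given by generators, one can compute in polynomial time its order, its orbits, pointwise stabilizers, an element taking a tuple to its least image, and a maximal chain of block systems on an orbit [14].
- **(F3)** A primitive group of degree $b$ that does not contain $\mathrm{Alt}(b)$ has order less than $50\,b^{\sqrt b}$ [9].
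- **(F4)** A subdirect product of non-abelian simple groups is a direct product of full diagonal subgroups [13].
- **(F5)** Suppose a deterministic algorithm with at most $b$ outputs uses memory $s$, and has made $i$ outputs or halted after $ip$ steps, for every $i$. Then its outputs can be listed with delay polynomial in $p$ and $\log b$, and memory $O(s\log b)$ [5].

We apply (F4) in the following form. Suppose $\Gamma$ preserves a partition of a set into *cells*, and a grouping of the cells into *stacks* of at least seven cells. Suppose a normal subgroup fixes every stack and induces at least the alternating group on its cells. The elements of this subgroup that are even on every stack then act as a product of diagonals. Each diagonal identifies the cells of several stacks bijectively, because automorphisms of $\mathrm{Alt}(b)$ come from permutations when $b\ge7$.

Merge each set of identified cells into a *site*, and call the set of sites of one diagonal a *bank*. Then $\Gamma$ permutes the sites and the banks. The normal subgroup realizes every even permutation of one bank while fixing all other sites.

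Finally, if $\gamma$ permutes sets $D_1,\dots,D_k$ cyclically, its *return map* is $\gamma^k$ restricted to $D_1$. Multiplying $\gamma$ by a uniform element of $\prod_i\mathrm{Alt}(D_i)$ makes the return map uniform on a coset of $\mathrm{Alt}(D_1)$. On average it then has at most $2(1+\ln|D_1|)$ cycles and, if $|D_1|\ne2$, one fixed point.

## 3 Isomorphisms

### 3.1 A canonical removal

Let $G$ be a configuration with at least one link. We build disjoint *levels* $S_0,S_1,\dots$, where $S_0$ contains the root alone. Put $V_j=S_0\cup\dots\cup S_j$ and $V_{-1}=\emptyset$.

For $v\notin V_{j-1}$, let $\mathrm{back}_j(v)$, $\mathrm{old}_j(v)$ and $\mathrm{out}_j(v)$ count the neighbours of $v$ in $S_{j-1}$, in $V_{j-2}$, and outside $V_{j-1}$. The object $v$ is a *candidate* at step $j$ if $\mathrm{back}_j(v)>0$, and it is *fresh* if $\mathrm{old}_j(v)=0$. Its *rank* is $(-\mathrm{back}_j(v),\mathrm{out}_j(v))$, ordered lexicographically. The root has rank $k_0=(0,\text{its degree})$.

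Step $j\ge1$ runs as follows.

- **(a)** If some fresh candidate has $\mathrm{out}_j=0$, stop.
- Otherwise let $k_j$ be the least rank of a candidate, $R_j$ the set of candidates of that rank, and $S_j$ the set of fresh members of $R_j$.
- **(b)** If $S_j$ contains a link, stop.
- **(c)** If $S_j$ is empty, stop.

If we do not stop, every member of $S_j$ has a neighbour outside $V_j$, so the next step has candidates. The process therefore stops at some step $j$.

**Definition 3 (removable links).** We define a set $E(G)$ of *removable* links, a set $Y$ of *sockets*, and a set $I$ of at most three level numbers.

- In case (a), $Y$ consists of the fresh candidates with $\mathrm{out}_j=0$ that have the least $\mathrm{back}_j$ among these. We put $I=\{j-1\}$.
- In case (b), $E(G)$ is the set of links inside $S_j$, and $I=\{j\}$. Each such link gets an artificial socket at its midpoint.
- In case (c), let $\mu$ be the least value of $\mathrm{old}_j$ on $R_j$. For $z\in R_j$ attaining it, let $i_1<\dots<i_r\le j-2$ be the levels of its neighbours in $V_{j-2}$. If $r\le3$, put $I(z)=\{i_1,\dots,i_r\}$. If $r\ge4$, put $I(z)=\{i_1,i_4\}$ when $z\in R_{i_2+1}$, and $I(z)=\{i_1\}$ otherwise. The *profile* of $z$ lists $I(z)$, its numbers of neighbours in those levels, and $i_2$ if $r\ge4$. The set $Y$ consists of those $z$ with the least profile, and $I$ is their common $I(z)$.

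In cases (a) and (c), $E(G)$ is the set of links between $Y$ and the levels in $I$.

A *slot* is an end of a removable link lying in one of the levels in $I$. Its link attaches it to a socket. The slots attached to a socket form its *fibre*, and all fibres have the same size $m$.

An *atom* is a subset of a fibre consisting of one slot in case (a), both slots in case (b), and one slot from each level in $I$ in case (c). A set of slots is *allowed* if its intersection with each fibre is empty or contains an atom.

The *header* $\alpha(G)$ records the case, $j$, $m$, $I$, and the ranks $k_i$ for $i\in I$. In case (c) it also records $\mu$, the profile, and $k_{i_2+1}$ if $r\ge4$. There are $n^{O(1)}$ possible headers.

**Proposition 1.** *There is a polynomial time procedure* Read, *commuting with isomorphisms, with the following property. Let $H$ be obtained from $G$ by deleting the links of an allowed set, and any non-root objects left isolated. Then $H$ is a configuration, and* Read$(H,\alpha(G))$ *returns the surviving links of $E(G)$, the number of slots of $G$ at each object, and in case (c) the set $Y$.*

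*Proof.* No link between consecutive levels is deleted. In case (c) the sockets keep their links to $S_{j-1}$, and in case (a) they have no neighbours outside $S_{j-1}$. So $H$ is connected.

Read rebuilds the levels. At a step $i\in I$ it selects the fresh candidates of rank at most $k_i$. When $r\ge4$, at step $i_2+1$ it selects those of rank exactly $k_{i_2+1}$. These two rules do not conflict, since $i_1<i_2+1<i_4$. At the other steps it selects the fresh candidates whose rank is least among fresh candidates.

We check by induction that the levels are those of $G$. Only the ends of deleted links change their parameters. An end in $S_i$, with $i\in I$, was fresh, so it is a candidate at step $i$ only. There its $\mathrm{out}_i$ has dropped, and it is still selected. The drop is its number of deleted slots.

Now consider, in case (c), a socket $z$ that lost links and is a candidate at a step $i<j$. If $i-1\in I$, then $\mathrm{back}_i(z)$ has dropped, so its rank exceeds $k_i$. Otherwise $r\ge4$ and $z$ keeps its links to $S_{i_2}$, so it can be fresh only if $i=i_2+1$. If $z\notin R_i$, its rank is unchanged. If $z\in R_i$, it has lost a link to $S_{i_4}$, so its rank is below $k_i$. In no case is $z$ selected.

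In case (a), the surviving sockets are the fresh candidates with $\mathrm{out}_j=0$ and $\mathrm{back}_j\le m$. In case (b), the surviving links are those inside $S_j$. In case (c), ranks at step $j$ are unchanged. The sockets are the members of $R_j$ with $\mathrm{old}_j<\mu$, together with those having $\mathrm{old}_j=\mu$ and the recorded profile. ∎

The set of all slots is allowed. Deleting its links gives the *base* of $G$.

### 3.2 Coding configurations, batches

The following notion describes the configurations with a given base and header.

**Definition 4 (batch).** A *batch* has a group $\Gamma$ acting on a set $U$ of slots and a set $Y$ of sockets, and a fixed finite set of tags. An *arc* is a triple (slot, socket, tag). A *map* is a set of arcs using each slot at most once, and its unused slots are *free*. A batch also has:

- an invariant family of *atoms* $(z,T)$, with $z\in Y$, $T\subseteq U$ and $1\le|T|\le3$;
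- an invariant set $\mathcal P$ of maps without free slots, the *completions*. In each completion all fibres have the same size $m$, and each slot in the fibre of $z$ lies in an atom $(z,T)$ with $T$ inside that fibre.

A *state* is a map obtained from a completion by freeing an allowed set of slots. The set of states is $\mathcal S$. A socket of a state is *deficient* if it has fewer than $m$ slots.

Let $B\in\mathcal C$, and let $\alpha$ be a header for which Read$(B,\alpha)$ returns some slots and no links. Create these slots. In case (c) take the returned sockets, and otherwise create $|U|/m$ new sockets, discarding $\alpha$ if this is not an integer. Tags carry the labels of a link, or of one end in case (b).

Let $\Gamma$ be generated by $\mathrm{Aut}(B)$, the permutations of the slots at each object, and the permutations of the new sockets. We let it act on the objects of $B$ as well.

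Call a map $h$ *readable* if it describes a configuration $B+h\in\mathcal C$ on which Read, with header $\alpha$, returns exactly the links of $h$, the same slot numbers, and in case (c) the same sockets. Let $\mathcal H$ be the set of readable maps. Let $\mathcal P$ consist of the readable $f$ with no free slot and with $\alpha(B+f)=\alpha$.

**Proposition 2.** *This is a batch, and $\mathcal S\subseteq\mathcal H$. The orbits on $\mathcal P$ correspond to the isomorphism classes in $\mathcal C$ with base $B$ and header $\alpha$, and $\Gamma_f$ induces $\mathrm{Aut}(B+f)$. Summing over all headers and one $B$ per class,*
$$\sum_{B,\alpha}|\mathcal H/\Gamma|\le n^{O(1)}\,|\mathcal C|.$$

*Proof.* The first statement follows from Proposition 1 and the closure of $\mathcal C$. If $h,h'$ are readable, an isomorphism $B+h\to B+h'$ commutes with Read. It thus restricts to an automorphism of $B$, and comes from an element of $\Gamma$ taking $h$ to $h'$. The converse is clear. Finally, $B+h$ and $\alpha$ determine $B$, so a class of $\mathcal C$ is counted at most once per header. ∎

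## 4 Enumerating completions

Let $\nu$ bound the number of arcs of a batch. For the batches above, $\nu=n^{O(1)}$.

The first procedure uses tables. It is a form of Schmalz's ladder method [12], and is close to the method of [11].

**Proposition 3.** *For the batch of $(B,\alpha)$, there is an invariant family $\mathcal L\supseteq\mathcal P$ with $|\mathcal L/\Gamma|\le\nu^{O(1)}|\mathcal H/\Gamma|$, whose orbits can be listed together with their stabilizers. The first $i$ orbits take time and memory $i\cdot n^{O(1)}$.*

*Proof.* Let $\mathcal L_0$ consist of the maps in which all fibres but at most one are full or empty, none is overfull, and which become readable after deleting at most three arcs. An arc is *last* if it lies in the partly filled fibre. If there is no such fibre, all arcs are last. Let $\mathcal L$ be the largest subfamily of $\mathcal L_0$ closed under deleting last arcs. It contains $\mathcal P$, since freeing an atom in the partly filled fibre gives a state. The bound on its orbits is immediate.

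We proceed by number of arcs. For each representative $R$ we store $\Gamma_R$. For each $R+x\in\mathcal L$ with $x$ last, we store an element taking it to its representative. A map of a size already treated can then be transported to its representative, or found not to be in $\mathcal L$: delete a last arc, recurse, and use the table once.

For the next size, consider each $F=R+x\in\mathcal L_0$ with $x$ last. For every last arc $y$ of $F$, transport $F-y$ to its representative $R'$, and discard $F$ if this fails. Then move the image of $y$ to the least arc $y'$ of its $\Gamma_{R'}$-orbit. The least pair $(R',y')$ obtained depends only on the orbit of $F$, and we take $R'+y'$ as representative. Its stabilizer is generated by $(\Gamma_{R'})_{y'}$ and the quotients of the transporters that yield this same pair. All steps are polynomial by (F2). ∎

The second procedure finds very symmetric completions directly.

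**Proposition 4.** *Let a group $\Delta$ act on at most $\nu$ points. The sets that are unions of at most $y$ cycles of one element of $\Delta$ form $\nu^{O(y)}$ orbits. A list meeting all these orbits can be computed in time $\nu^{O(y)}$.*

*Proof.* Consider a sequence of distinct points cut into at most $y$ segments. An element *realizes* it if it maps each point to the next in its segment, and closes every segment except possibly the last into a cycle.

Fix the length and the cuts. A realizable sequence $x$ is realized by at least $|\Delta_x|$ elements, and each element realizes at most $\nu^y$ sequences. So the number of orbits of realizable sequences, which is $\sum_x|\Delta_x|/|\Delta|$, is at most $\nu^y$. There are $\nu^{O(y)}$ choices of length and cuts.

Prefixes of realizable sequences are realizable. We can therefore extend them one point at a time, keeping least images by (F2). ∎

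**Definition 5 (tame group).** An orbit $O$ of a permutation group is *$c$-tame* if $|O|\le c^4$, or if the group induced on $O$ has a section $\mathrm{Alt}(b)$ with $b\ge|O|/c$. (A section is a quotient of a subgroup.) The group is $c$-tame if it has at most $c$ orbits, all $c$-tame.

**Proposition 5.** *Let $c\ge\log\nu$ be large enough. For groups of degree at most $\nu$, being $c$-tame can be tested in polynomial time. A $c$-tame group has an element with at most $c^5$ cycles.*

*Proof.* Let $|O|>c^4$, and take any maximal chain of block systems on $O$. A simple section $\mathrm{Alt}(b)$ is a section of one of the primitive groups of the chain. If $b\ge|O|/c$, that group has degree between $b$ and $b^{4/3}$, so it contains its alternating group by (F3). Hence $O$ is $c$-tame exactly when one of these primitive groups is alternating or symmetric of degree at least $|O|/c$. This is testable by (F2).

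At that place in the chain, the number of stacks times the size of a cell is at most $c$. The subgroup fixing all stacks has index at most $c!$, so it induces at least the alternating group on each. We get at most $c$ banks, with sites of at most $c$ points. By considering return maps, a random element has on average at most $2c^2(1+\ln\nu)\le c^4$ cycles on $O$. Summing over the orbits gives the claim. ∎

The next statement is the counting result. It is proved in Section 6.

**Proposition 6.** *There is an absolute constant $K_0$ with the following property. Let $\lambda\ge(\log\nu)^2$ be an integer exceeding a constant that depends on the number of tags. In any batch, the completions $f$ for which $\Gamma_f$ is not $\lambda^{K_0}$-tame on $U$ form at most $2^{-\lambda}|\mathcal S/\Gamma|$ orbits.*

## 5 Algorithms

Choose $\lambda=(\log n)^{O(1)}$ so that Proposition 6 applies and (F1) takes time at most $2^\lambda$. Put $c=\lambda^{K_0}$.

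Call $G$ *tame* if, for some slot $u$, the group $\mathrm{Aut}(G)_u$ is $c$-tame on the slots. Given $\mathrm{Aut}(G)$, this is a polynomial time test.

The *parent* of a tame $G$ is its base. The parent of any other $G$ is $G-e$, where $e$ is the first link of $E(G)$ in the canonical labelling (F1), and an isolated non-root object is dropped.

Let $Q=2^\lambda\nu^{O(c^5)}$ bound the cost of line 5 below. The search starts from the configuration consisting of the root alone.

```
procedure Visit(H, Aut(H))
1  output H
2  for each header that defines a batch over H do
3     run Proposition 3, giving up once Q orbits have been found
4     if it finished then L := the completions found, with their groups
5     else L := the completions listed by Proposition 4 for arcs, y = c^5,
              with duplicates removed and groups computed by (F1)
6     for each f in L with H+f tame do Visit(H+f, Aut(H+f))
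7  for each G = H+e in C (e may end at a new object) with e in E(G) do
8     let u be a slot of e, and compute Aut(G)_u from Aut(H)
9     if Aut(G)_u is not c-tame then
10       apply (F1) to G
11       if G is not tame, its parent is isomorphic to H, and
            G is not isomorphic to an earlier child of H
12       then Visit(G, Aut(G))
```

In line 8, $\mathrm{Aut}(G)_u$ is the pointwise stabilizer in $\mathrm{Aut}(H)$ of the ends of $e$ that lie in $H$.

### 5.1 Complexity

*Proof of Theorem 1.* A tame configuration is found exactly once from its base, by Propositions 2 to 5. Any other configuration satisfies the condition of line 9 for every slot, and is found exactly once from its parent. Parents belong to $\mathcal C$ and have fewer links. By induction, each class is visited once.

Line 5 runs only after $Q$ orbits have been found. So lines 3 to 6 cost $n^{O(1)}(1+|\mathcal H/\Gamma|)$ per batch, recursive calls aside. By Proposition 2 their total cost is $n^{O(1)}|\mathcal C|$.

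For each batch and each slot $u$, apply Proposition 6 with the group $\Gamma_u$. Since $|\mathcal S/\Gamma_u|\le\nu|\mathcal H/\Gamma|$, at most $2^{-\lambda}n^{O(1)}|\mathcal C|$ classes ever reach line 10. Each does so $n^{O(1)}$ times, at a cost of $2^\lambda n^{O(1)}$. The total time is therefore $n^{O(1)}|\mathcal C|$. The recursion has depth at most $n^2$, so the memory is $Qn^{O(1)}$.

It remains to bound the delay. The members of $\mathcal C$ with at most $k$ links form a closed problem $\mathcal C_k$. Every member with $k\ge1$ links extends a member with $k-1$ links, so $|\mathcal C_k|\le n^{O(1)}|\mathcal C_{k-1}|$. Run the search on $\mathcal C_0,\mathcal C_1,\dots,\mathcal C_{n^2}$, and in run $k$ output only the configurations with $k$ links. The $i$-th output then appears within $i\cdot n^{O(1)}$ steps, and (F5) completes the proof. ∎

### 5.2 Applications

Closed problems include the structural problems of [7] over a fixed catalogue. They also allow shared components, cyclic networks, forbidden subgraphs, lower bounds on the girth, and budgets on nonnegative resources.

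Further constraints, such as minimal cardinalities, can be checked on the outputs. The total time is still a polynomial times the size of the closed sub-problem, but the delay between accepted outputs is no longer bounded.

**Corollary 1.** *Let a class of unrooted connected graphs be closed under isomorphism and connected subgraphs, and be recognizable in polynomial time. Its members with at most $n$ vertices can be listed with polynomial delay and quasi-polynomial memory, each isomorphism class appearing between $1$ and $n$ times.*

*Proof.* Apply Theorem 1 to all rootings of its members. ∎

## 6 Counting completions

We now prove Proposition 6. Fix a batch and $\lambda$ as in its statement, and write $A=\Gamma_f$ for the completion $f$ under consideration.

### 6.1 Two kinds of rare completions

**Definition 6.** A completion is *loose* if, for some integer $\ell\ge\lambda$, a fraction at least $2^{-\ell}$ of the elements of $A$ have at least $\ell^{12}$ cycles of length at most $\ell$ on $U$.

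**Proposition 7.** *The loose completions form at most $2^{-\lambda^2}|\mathcal S/\Gamma|$ orbits.*

*Proof.* Fix $\ell$, put $k=\ell^2$, and let $q$ be the number of tags. Let $\gamma$ have at least $\ell^{12}$ such short cycles, and let $f$ be a completion fixed by $\gamma$.

Choose $k$ short cycles. For each, take an atom of $f$ through one of its slots, and free all $\gamma$-translates of that atom. This gives a state fixed by $\gamma$, with at most $3k$ free cycles and at most $k\ell$ deficient sockets. We obtain at least $(\ell^{12}/k)^k/2^{3k}$ distinct states.

Conversely, such a state extends to at most $(k\ell q)^{3k}$ completions fixed by $\gamma$, since it suffices to choose one arc per free cycle. So $\gamma$ fixes at least $(\ell/8q^3)^k\ge4^k$ times as many states as completions.

By Burnside's lemma, the completions that are loose for this $\ell$ form at most $2^{\ell}4^{-\ell^2}|\mathcal S/\Gamma|$ orbits. Sum over $\ell$. ∎

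The definition has the following consequence, since the number of orbits of a group is its mean number of fixed points.

> **(1)** If $f$ is not loose, $\ell\ge\lambda$, and $A'\le A$ has index at most $2^{\ell/2}$, then a random element of $A'$ has on average at most $\ell^{13}$ cycles of length at most $\ell$ on $U$. In particular $A'$ has at most $\ell^{13}$ orbits on $U$.

For the second kind we hold part of $f$ fixed. A *frame* $\varphi$ is a finite sequence of points, sets and maps. Its last term is a map, whose slots are said to be *frozen*. Section 6.3 describes four fixed procedures, commuting with $\Gamma$, that *recover* a frame from a state and some advice. Advice is a list of points, arcs and integers up to $\nu$.

**Definition 7.** A completion $f$ is *rich* if there are $y\ge1$ and a frame $\varphi$, whose last term is contained in $f$, such that:

1. some element of $A$ fixes $\varphi$ and has at most $y$ cycles on the unfrozen slots;
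2. the states from which $\varphi$ is recovered with at most $20y$ items of advice form at least $2^{\lambda^2y}$ orbits of $\Gamma_\varphi$.

**Proposition 8.** *The rich completions form at most $2^{-\lambda^2/2}|\mathcal S/\Gamma|$ orbits.*

*Proof.* Fix $y$. By Proposition 4 applied to $\Gamma_\varphi$, each orbit of frames accounts for $\nu^{O(y)}$ orbits of rich completions. It also accounts for at least $2^{\lambda^2y}$ orbits of pairs (state, recovered frame). There are at most $\nu^{O(y)}|\mathcal S/\Gamma|$ orbits of such pairs in all. Sum over $y$. ∎

We use the following criterion three times.

> **(2)** Let $f$ not be loose, $\theta\ge\lambda$ and $M\ge\theta^{60}$. Suppose a frame for $f$ leaves at most $M$ slots unfrozen and is fixed by a subgroup of $A$ of index at most $\nu$. Suppose it is recovered, with at most $M/\theta^4$ items of advice, from states forming at least $2^{M/\theta}$ orbits of its stabilizer. Then $f$ is rich.

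Indeed, (1) with $\ell=\theta^4$ gives an element with at most $M/\ell+\ell^{13}\le y:=\lfloor2M/\theta^4\rfloor$ cycles on the unfrozen slots, and $\lambda^2y\le M/\theta$.

### 6.2 Groups with few orbits on subsets

Babai and Pyber [4] showed that a group with few orbits on subsets must involve large alternating groups. We need a variant that allows only certain subsets, and treats several orbits at once.

Let $\beta\ge\lambda$. A *system of pieces* on an orbit $X$ is a family of disjoint subsets, each of size at most $\beta$, that cover at least a sixth of $X$. Write $\omega(X)$ for the number of inequivalent unions of pieces.

**Proposition 9.** *For every integer $g\ge2$ there is $K=K(g)$ with the following property. Let $\Delta$ have at most four orbits, each with a system of pieces. Suppose the largest has size $N$, with $\beta^K\le N\le\nu$. Then one of the following holds.*

1. *Some orbit has $\omega(X)\ge2^{N/\beta^K}$.*
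2. *For some $\sigma\in[\beta,\beta^K]$, every orbit is either* large*, of size at least $N/\sigma$, or* small*, of size at most $N/\sigma^g$. The union of the large orbits has an invariant partition into sites of at most $\sigma$ points, invariantly grouped into banks of at least $\sigma^g$ sites. Every even permutation of a bank is induced by an element that fixes all other sites and all points of the small orbits.*

*Proof.* We begin with two lower bounds on $\omega(X)$.

*First bound.* If $X$ has a block system with $s$ blocks, on which $\Delta$ induces a group $\bar\Delta$, then $\omega(X)\ge2^{s/(6\beta)}/|\bar\Delta|$.

Indeed, we can greedily choose at least $s/(6\beta)$ pieces, each meeting a block met by no earlier one. Different unions of them have different vectors of block counts.

*Second bound.* If $X$ has blocks of size $B'$ divided into sub-blocks of size $B$, with $B\ge\beta^{12}$ and $B'/B\ge\beta^{12}$, then $\omega(X)\ge2^{s}$, where $s=|X|/B'$.

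Choose every block and every sub-block independently with probability $1/\beta$. Call a point of a piece *good* if its own block and sub-block are chosen, and no others meeting the piece are. This has probability at least $1/(8\beta^2)$. Fix an outcome in which a fraction at least $4\beta^{-3}$ of $X$ is good. By averaging, at least $s/\beta^3$ blocks each contain $q=\beta^5$ sub-blocks having at least $\beta^9$ good points.

In such a block $D$, assign to these sub-blocks a set of $q$ distinct integers $j\in[\beta^7,2\beta^7)$. In each, add pieces through good points until its count lies in $[\beta j,\beta(j+1))$. Choices made for different sub-blocks or blocks do not interfere.

At most $2q\beta^9$ points of $D$ are used, so at most $2q\beta$ of its sub-blocks have count at least $\beta^8$. The multiset of counts in $D$ thus determines the set of integers up to $\binom{2q\beta}{q}\le(6\beta)^q$ possibilities. There are at least $\beta^{2q}$ sets, and hence at least $2^q$ multisets. Therefore $\omega(X)\ge2^{qs/\beta^3}/s!\ge2^s$.

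*Choice of a scale.* Put $h=5g+11$, $\beta_i=\beta^{h^i}$ and $K=2h^{14}$. Assume that alternative 1 fails, and fix a maximal chain of block systems on each orbit.

By the second bound, if $N/|X|<\beta_{14}$, then the block sizes of $X$ meet at most two of the intervals $[\beta_i,\beta_{i+1})$ with $1\le i\le13$. The ratio $N/|X|$ meets at most one. So one of these intervals, say $[\tau,\tau^h)$, contains no such block size and no ratio.

Call $X$ large if $N/|X|<\tau$. On a large orbit, take as cells the largest blocks of size below $\tau$, and as stacks the next blocks of the chain. A stack has $b\ge\tau^{h-1}$ cells. There are at most $4N/\tau^h$ stacks and points of small orbits together. The normal subgroup $\Delta_1$ fixing all of them has index at most $2^{4N\beta/\tau^h}$.

*Alternating groups.* A large orbit $X$ has $s\ge N/\tau^2$ cells. If $\Delta_1$ induced on them a group of order at most $2^{s/\tau^2}$, the first bound would give alternative 1. So $\Delta_1$ induces on each stack a group of order greater than $2^{b/\tau^2}$. By (F3) the primitive group of the stack contains $\mathrm{Alt}(b)$, and so does this nontrivial normal subgroup of it.

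Form sites and banks as in Section 2. If each diagonal meeting $X$ contains $x$ of its stacks, then $s/\tau^2<4N/\tau^h+s\beta/x$, so $x\le\tau^3$. A site thus has at most $4\tau^4$ points, and alternative 2 holds with $\sigma=\tau^5$. ∎

### 6.3 The remaining completions

**Proposition 10.** *There is an absolute constant $K_1$ with the following property. Let $f$ be neither loose nor rich, and let $O$ be an orbit of $A$ on $U$. Then $O$ is $\lambda^{K_1}$-tame, or else $O$ is attached to at most $\lambda^{K_1}$ sockets and no slot of $O$ forms an atom of $f$ by itself.*

*Proof.* Put $g_1=150(K(2)+1)$ and $g=300g_1$.

**Step 1: reduction to four orbits.** Take an atom $(z_0,T_0)$ of $f$ meeting $O$, with $|T_0|=1$ if possible. Put $E_0=U$ and $\Gamma_0=\Gamma$.

At stage $i$, call a socket $z$ *active* if its fibre contains a set $T$ with $(z,T)$ in the $\Gamma_i$-orbit of $(z_0,T_0)$. Let $E_{i+1}$ consist of the slots that lie in $\Gamma_i$-orbits meeting $T_0$ and are attached to active sockets. Let $\Gamma_{i+1}$ be the stabilizer in $\Gamma_i$ of the restriction of $f$ to $U\setminus E_{i+1}$.

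By induction $A\le\Gamma_i$ and $T_0\subseteq E_{i+1}\subseteq E_i$. The process stabilizes at a set $E\supseteq O$ and a group $\Delta\ge A$. Let $\varphi_0$ be the sequence of restrictions obtained. Its stabilizer is $\Delta$.

The set $E$ is the union of the $\Delta$-orbits meeting $T_0$. Let $Y'$ be the $\Delta$-orbit of $z_0$. Its sockets have equally many frozen slots, so they have equally many slots in $E$. Thus all of them are active, and $E$ is attached exactly to $Y'$. In particular, each socket of $Y'$ has an atom inside $E$ that meets every $\Delta$-orbit on $E$.

The frame $\varphi_0$ is recovered from any state of $f$ whose free slots lie in $E$, with advice $(z_0,T_0)$. One repeats the construction, treating deficient sockets as active and keeping free slots in every $E_i$. All states used below are of this kind.

Let $N$ be the largest size of a $\Delta$-orbit on $E$. We may assume $N\ge(3\lambda^{K(g)})^{60}$, as otherwise $O$ is tame by its size.

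Choose one such atom for each socket of $Y'$. We equip each orbit $X$ of $\Delta$ on $E\cup Y'$ with pieces.

- If $X=Y'$, the pieces are the singletons.
- If $X\subseteq E$ and $|X|<6|Y'|$, they are the traces on $X$ of the chosen atoms.
- Otherwise they are the single slots of $X$ outside the chosen atoms.

Any union of pieces is the set of deficient sockets, of free slots of $X$, or of non-free slots of $X$, respectively, in some state. Apply Proposition 9 with $\beta=\lambda$. Alternative 1 would make $f$ rich, by (2) with $M=3N$ and $\theta=3\lambda^{K(g)}$.

So we obtain $\sigma$, sites and banks. Their existence depends only on $\varphi_0$. We fix one choice for each orbit of such frames, so that they are recovered together with the frame. Put $\rho=\sigma^{g_1}$.

**Step 2: modules.** If $Y'$ is small, call its sockets *hubs*, and call each site a *module*.

If $Y'$ is large, then all orbits are large and there are no hubs. A *star* is a socket of $Y'$ together with its slots in $E$. It has at most $\beta:=4\sigma$ points. A *module* is then a minimal nonempty set that is both a union of sites and a union of stars.

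We claim that every module has at most $\rho$ points. Only the second case needs proof. Suppose a module is larger, and let $v$ be one of its points. Let $D_0$ be the site of $v$, and $D_{i+1}$ the union of the sites that meet a star meeting $D_i$. The *depth* of a star is the first $i$ for which it meets $D_i$.

By (1), some $A_v$-orbit of stars in the module has at least $\rho/(\beta\lambda^{13})$ members. They have a common depth $i$. Take a point $x\in D_i$ in one of them. Let $\Delta'$ be the stabilizer in $\Delta$ of $v$ and of the restriction of $f$ to the stars of depth below $i$. Let $X\subseteq D_i$ be the $\Delta'$-orbit of $x$. Then $|X|\ge\rho/(\beta\lambda^{13})$, and every star meeting $X$ has depth $i$.

An element of $\Delta'$ cannot have prime order greater than $\beta$ on $D_i$. Starting from $v$, it would fix one site and one star after another pointwise. Apply Proposition 9 to $\Delta'$ on $X$, with parameter $2$ in place of $g$, and with the traces of stars as pieces. Alternative 2 would give an element of such an order. Hence $\omega(X)\ge2^{|X|/\beta^{K(2)}}$.

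Extend $\varphi_0$ by $v$, the restriction above, $X$, and the restriction of $f$ to the slots outside the stars meeting $X$. This frame is fixed by $A_v$, and its stabilizer lies in $\Delta'$. If we free the slots of any set of stars meeting $X$, the stars of smaller depth stay intact, so the frame is recovered with the further advice $(v,i,x)$. By (2) with $M=\beta|X|$ and $\theta=\beta^{K(2)+1}$, the completion is rich. This contradiction proves the claim.

The *signature* of a module lists its number of sites in each bank and the set of hubs attached to it. Modules with equal signatures form a *family*. A family is *big* if it has at least $\rho^{50}$ modules.

In a state, a module is *broken* if it has a free slot. The unbroken modules can be read off the state. With hubs, they are the sites without a free slot. Without hubs, they are the components of sites and arcs having no free slot and no deficient socket.

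**Step 3: interchangeable modules.** Fix a big family and a prime $p$ with $\rho<p\le2\rho$. A *local cycle* is an element of $\Delta$ that has order $p$ on $E\cup Y'$, permutes $p$ modules of the family cyclically, and fixes all other points of $E\cup Y'$.

Any $p$ modules of the family support a local cycle. To see this, permute them by a product of $p$-cycles of sites within banks, and lift this permutation by Proposition 9. Take a power of the lift that has $p$-power order and still induces the same permutation. Since sites have fewer than $p$ points, this power is a local cycle.

A *copy* is a module with an ordering of its points. For copies of distinct modules, write $\xi\sim\xi'$ if a local cycle maps $\xi$ to $\xi'$. This cycle can be chosen to avoid any $2p$ given other modules: for each unwanted module in its support, conjugate by a local cycle on that module and $p-1$ unused ones.

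It follows that $\sim$ is transitive on copies of three distinct modules. Conjugate a cycle taking $\xi$ to $\xi'$ by one that takes $\xi'$ to $\xi''$ and avoids $\xi$.

Moreover, pairwise related copies $\xi_1,\dots,\xi_p$ are permuted in this order by a local cycle. Start from a cycle through $\xi_1$ and copies $\eta_2,\dots,\eta_p$ of unused modules. For each $i$ in turn, conjugate by a cycle that takes $\eta_i$ to $\xi_i$ and avoids the other $\xi$'s and $\eta$'s.

Now let $A_0$ be the pointwise stabilizer in $A$ of one module $D$ of the family. It fixes the hubs of the signature. A copy $\xi$ of another module of the family is related to some copy of $D$. By conjugation, all its $A_0$-images are related to that same copy. So any $p$ of these images on distinct modules are permuted by a local cycle. On each of its modules this cycle agrees with an element of $A_0$, so it preserves $f$ and lies in $A$.

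Thus, on any $A_0$-orbit of at least $p$ modules of the family, $A$ induces all $p$-cycles, and hence all even permutations, while fixing the other modules.

Consider the action of $A$ on modules. Join two modules of big families if a 3-cycle of this action moves both, and call the connected classes *kinds*. A kind lies within one family. The group $A$ permutes the kinds, and its action contains the product of their alternating groups. By (1) with $\ell=\rho^2$, the group $A_0$ has at most $\rho^{26}$ orbits on $U$. So a big family has at most $\rho^{28}$ kinds.

**Step 4: there are at most $\rho^{900}$ big families.** Put $L=\rho^{33}$. Suppose first that some $\gamma\in A$ has a cycle $Z$ of at least $L$ big families.

Multiply $\gamma$ by an element of $A$ inducing even permutations of the kinds. We can arrange that, on each kind of size $k$ in $Z$, the return map has at most 11 cycles, each of length at most $2+k/10$. Then $\gamma$ has at most $11\rho^{29}$ cycles on the points of $Z$.

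Without hubs, any module can be broken by freeing an atom inside it, and we put $T^*=\emptyset$. With hubs, take a hub attached to a family of $Z$ and an atom inside $E$ at that hub. Let $T^*$ be the union of the $\gamma$-translates of this atom. Once $T^*$ is free, any module of $Z$ can be broken by freeing one slot attached to a translate of that hub.

Freeing $T^*$ breaks at most three $\gamma$-cycles of modules, and so leaves at least half of each family of $Z$ unbroken. By (1), the numbers of unbroken modules in the families now take at most $\lambda^{13}+3$ values. Choose an interval $J$ of $L$ integers in $[1,\rho^{50}/2]$ that avoids these values.

Break further modules, so that each family of $Z$ has its number of unbroken modules in $J$. The set of these numbers can be any nonempty subset of $J$. This gives $2^L-1$ states that are inequivalent under $\Delta$.

Extend $\varphi_0$ by freezing all slots outside $Z$, $T^*$ and the modules meeting $T^*$. This frame is recovered with the further advice $J$. Indeed, the unfrozen slots are the free ones, those of broken modules, and those of families whose count lies in $J$. The element $\gamma$ fixes the frame and has at most $y=\rho^{30}$ cycles on the unfrozen slots. As $2^L-1\ge2^{\lambda^2y}$, the completion is rich, a contradiction.

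So every element of $A$ has all its cycles on big families shorter than $L$. If there are $r$ big families, it then has at least $r/L$ cycles on kinds, each of length at most $\rho^{61}$. After multiplication by random even permutations of the kinds, each return map fixes one module on average. A fixed module gives a cycle on $U$ of length at most $\rho^{62}$. By (1), $r/L\le\rho^{806}$, as required.

**Step 5: there are fewer than $\rho^{4000}$ other families.** Let $r$ now be their number. They contain at most $M=r\rho^{51}$ points. Let $w$ be the number of banks and hubs.

Big families meet at most $\rho^{901}$ banks, and are attached to at most $\rho^{901}$ hubs. Each bank has at least $\sigma^g=\rho^{300}$ points. Each hub has $|E|/|Y'|\ge\rho^{300}$ slots in $E$. The small orbits contain at most a quarter of $E$, so at least half of the hubs have at least half of these slots in modules. Therefore
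$$w\le3\rho^{901}+5M/\rho^{300}.\tag{3}$$

Suppose $r\ge\rho^{4000}$, so that $w\le r/\rho^{200}$. Free one atom inside $E$ at each hub. At least $r-3w$ of the $r$ families are untouched. Free all slots of an arbitrary set of those families. The group $\Delta$ acts on signatures by permuting banks and hubs, so we obtain at least $2^{r-3w}/w!\ge2^{r/2}$ inequivalent states.

Extend $\varphi_0$ by freezing all slots outside the $r$ families. This frame is fixed by $A$. To recover it, restore the at most $3w$ arcs of the hub atoms from advice. The unfrozen slots are then the free ones and those of families with fewer than $\rho^{50}$ unbroken modules. By (2) with $\theta=2\rho^{51}$, the completion is rich, a contradiction.

**Step 6: conclusion.** Count each module of a family that is not big as a kind by itself. There are then at most $\rho^{4100}$ kinds.

If $O$ lies in a large orbit, it meets all modules of some kind with $b\ge|O|/\rho^{4101}$ modules. So the group induced by $A$ on $O$ has a section $\mathrm{Alt}(b)$.

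Otherwise $E$ has at least two $\Delta$-orbits, so $|T_0|>1$. Also $Y'$ is small, since it is no larger than any orbit on $E$. Then (3) gives $|Y'|\le\rho^{4100}$.

As $\rho\le\lambda^{K(g)g_1}$, the proposition follows. ∎

*Proof of Proposition 6.* Discard the loose and the rich completions, using Propositions 7 and 8. For the others, $A$ has at most $\lambda^{13}$ orbits by (1).

Put $c_1=\lambda^{K_1}$ and $\lambda'=\lambda c_1$. Suppose some orbit $O$ is not $\lambda'^{K_1}$-tame. By Proposition 10, its set $Y_0$ of sockets has at most $c_1$ members.

Form a new batch with the same completions, with the setwise stabilizer $\Gamma_{Y_0}\ge A$ as its group, and with all pairs $(z,\{u\})$, $z\in Y_0$, as additional atoms. A new state becomes an old one after deleting at most $3c_1$ arcs. So the new states form at most $\nu^{O(c_1)}|\mathcal S/\Gamma|$ orbits.

In the new batch the slots of $O$ are atoms. By Proposition 10 with parameter $\lambda'$, the completion $f$ is loose or rich there. Summing over $Y_0$, such completions form at most $\nu^{O(c_1)}2^{-\lambda'^2/2}|\mathcal S/\Gamma|$ orbits.

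The three exceptional sets together form at most $2^{-\lambda}|\mathcal S/\Gamma|$ orbits. We may take $K_0=K_1(K_1+1)$. ∎

## 7 Conclusion

For rooted connected configurations over fixed binary relations, under polynomial time constraints closed under removal, all isomorphisms can be eliminated with polynomial delay. The memory needed is quasi-polynomial, where the earlier general method with polynomial delay stores its solutions. The exponents in our proof are very large, and we make no claim of practical efficiency.

Three questions remain. Polynomial memory would require replacing both the tables of Section 4 and our use of (F1). Exact enumeration without a root would require an analogue of Proposition 1 with no distinguished starting object. Relations of higher arity would require another removal rule, since a deleted tuple has more than two ends to recognize.
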